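# Noisy Quantum Trees with Optimal Encoders: Exact Thresholds for Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy quantum tree, each node encodes the system it receives into $b$ systems and sends them along noisy edges to the next level. Yadavalli and Marvian showed that suitable stabilizer trees carry entanglement to infinite depth under weak noise, and asked for exact thresholds and for the behavior of Haar-random encoders. We determine the threshold exactly for erasure and depolarizing noise, when the encoders and the finite dimension of the edges may be chosen freely. It is $(2-\sqrt3)/4$ for binary trees, $1/9$ for ternary trees, and the critical point of an explicit majority recursion for every $b$. Above it, entanglement decays exponentially with depth for all encoders. Below it, independent Haar-random encoders of sufficiently large, depth-independent dimension keep a positive coherent information at all depths, with high probability. This holds even if the faults are unheralded and apply arbitrary channels fixed in advance. The converse rests on an exact formula for the largest coherent information of any finite tree with erasures. We also solve the complementary problem, in which the noise channel is fixed and $b$ is free: some tree carries entanglement to infinite depth if, and only if, the channel has positive quantum capacity.

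## I. Introduction

How much noise can quantum information withstand? Threshold theorems show that the answer is not zero. However, the noise rates at which protection is known to be possible usually lie far below those at which it is known to be impossible. Closing the gap requires an argument that defeats every scheme, together with a scheme that meets it.

Classically, such exact answers are known on trees. A bit copied down a $b$-ary tree, and flipped with probability $p$ on each edge, remains correlated with the distant leaves precisely when $b(1-2p)^2>1$ [1]. The largest noise tolerated by formulas with gates of a given odd fan-in is also known [2, 3].

Yadavalli and Marvian [4] introduced a quantum counterpart as a simplified model of fault tolerance. Each node couples the incoming qubit to fresh ancillas, every edge is noisy, and no correction takes place before the leaves. They proved that many stabilizer trees transmit entanglement to infinite depth under weak Pauli noise. For general encoders and depolarizing noise of rate $\epsilon$, they obtained the percolation bound $\epsilon\le 1-1/b$. They left open the exact thresholds, as well as the cases of Haar-random encoders and of other noise models.

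In this paper, we find the exact threshold of the best possible tree. It is governed by a classical recursion. Let $X_0$ equal $-1$ with probability $\epsilon$ and $+1$ otherwise, and set

$$
X_{t+1}=\begin{cases}-1&\text{with probability }\epsilon,\\ \operatorname{sgn}(\Sigma_t)&\text{otherwise,}\end{cases}\tag{1}
$$

where $\Sigma_t$ is the sum of $b$ independent copies of $X_t$, and $\operatorname{sgn}(0)=0$. Define

$$
\epsilon_b=\sup\Big\{\epsilon\in(0,1):\ \lim_{t\to\infty}\Pr(X_t=1)>0\Big\}.\tag{2}
$$

Our main result is that **$\epsilon_b$ is the threshold for entanglement on $b$-ary trees with erasure or depolarizing noise, optimized over all encoders and all finite edge dimensions.** For $\epsilon>\epsilon_b$ no encoders work, even if nodes may measure and correct. For $\epsilon<\epsilon_b$, random unitaries acting on fresh ancillas work, once the dimension exceeds a constant depending on $b$ and $\epsilon$.

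| $b$ | 2 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Percolation bound [4] | 50% | 66.7% | 80% | 100% |
| Exact threshold $\epsilon_b$ | $\frac{2-\sqrt3}{4}\approx6.70\%$ | $\frac19\approx11.11\%$ | $\approx16.51\%$ | 50% |

For classical information the percolation bound is attained by copying, in the case of erasures and also for depolarizing noise as the dimension grows [5]. The gap between the two rows is therefore the price of no-cloning.

If instead the dimension and the noise channel $\mathcal N$ are fixed and $b$ is free, we show that entanglement can survive exactly when the quantum capacity $Q(\mathcal N)$ is positive. This covers the qubit Pauli noise of Ref. [4], as well as non-Pauli noise.

### Comparison with earlier work

Sommers, Huse and Gullans [6] solved particular Clifford trees with heralded errors and found first-order transitions. Ravindranath, Han and Chen [7] solved noisy trees of random two-qubit Clifford gates. These works compute the threshold of a given encoder or ensemble. To our knowledge, no matching converse over all encoders was known, nor a limiting threshold for noisy Haar-random trees.

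Our converse extends the no-cloning argument for a single erasure channel [8] and for quantum secret sharing [9, 10]. The clipping rule that we use has the form of Huber's robust likelihood-ratio test [11]. Moitra, Perry and Wein [12] analyzed recursive majority on classical trees against an adversary who controls the subtree below each fault. For odd $b$, Eq. (1) is the recursion of that problem.

Our analysis of random encoders uses the second-moment method of decoupling [13]. It is guided by the minimal-cut formula for random tensor networks [14], which describes a fixed network at large dimension. Here we need infinite depth at fixed dimension.

Finally, positive capacity is known to be necessary for high-fidelity fault tolerance [15]. For repeater chains with one channel use per link, entanglement survives exactly when the channel has a correctable subspace [16]. Our capacity criterion allows unbounded width, and excludes even an arbitrarily small amount of surviving entanglement.

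### Overview of Results

- In Sec. III we compute the largest coherent information of an arbitrary finite tree with erasures (Proposition 1).
- In Sec. IV we prove exponential decay for $\epsilon>\epsilon_b$ (Proposition 2), and evaluate $\epsilon_b$ in examples.
- In Sec. V we show that Haar-random encoders of large dimension succeed for $\epsilon<\epsilon_b$ (Proposition 3).
- In Sec. VI we prove the capacity criterion (Proposition 4).

## II. The setup: Trees with general encoders

### A. Encoders and noise

The root of the tree receives a system of dimension $r\ge2$, and each edge carries a system of finite dimension. Every node that is not a leaf applies an *encoder*, which is a channel from its incoming system to its outgoing edges. Our converses allow arbitrary, node-dependent encoders. Our constructions use only isometries, as in Ref. [4].

Except in Sec. VI, the edge entering node $v$ applies the channel

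$$
\mathcal N_v=(1-\epsilon_v)\,\mathrm{id}+\epsilon_v\,\mathcal M_v ,\qquad 0<\epsilon_v<1.\tag{3}
$$

Thus edges are independently *faulty*, and a faulty edge applies the channel $\mathcal M_v$. We speak of *replacement noise* if each $\mathcal M_v$ outputs a fixed state. The maximally mixed state gives depolarizing noise. The noise is *heralded* if the list of faulty edges is appended to the output. By *erasure noise* we mean heralded replacement noise. The replacement state may be a flag that later nodes can read.

A *fault pattern* $\omega$ specifies the faulty edges, and $\mu(\omega)$ is its probability. Let $L(\omega)$ be the set of leaves joined to the root by intact edges. Two patterns are *disjoint* if $L(\omega)\cap L(\omega')=\emptyset$. We use the same terms for the subtree below a node $v$, and for the *branch* at $v$, which is this subtree together with the edge entering $v$.

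### B. Transmission of entanglement

Let $\mathcal E_T$ be the channel from the root to level $T$. Its Choi state is $\tau_T=(\mathrm{id}\otimes\mathcal E_T)(\Phi)$, where $\Phi$ is maximally entangled between the input and a reference $R$. Define

$$
\operatorname{dist}(\tau_T)=\min_{\sigma\ \text{separable}}\|\tau_T-\sigma\|_1 .
$$

This quantity is non-increasing in $T$. An infinite tree *transmits entanglement* if its limit is positive.

For a state on $RB$, the coherent information is $-S(R|B)=S(B)-S(RB)$. We write $I_c(\mathcal E)$ for its value on the Choi state of $\mathcal E$. It is non-positive on separable states, and it is continuous in trace norm with a modulus depending only on $\dim R$ [17]. Hence $\inf_T I_c(\mathcal E_T)>0$ implies that the tree transmits entanglement.

A channel is *$k$-extendible* if there is a channel with $k$ outputs, each of whose marginals equals it. We write $(x)_+=\max\{x,0\}$ and $[x]_c=\max\{-c,\min\{c,x\}\}$.

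## III. The optimal coherent information of a finite tree

Consider any finite tree with at least one edge. Working upward from the leaves, we define numbers $c_v$ and functions $s_v,h_v$ of the fault pattern. For a leaf, put $s_v=+\infty$. For any other node, put

$$
s_v=\sum_{i\text{ child of }v}h_i .
$$

For every node except the root, put

$$
c_v=\min\Big\{c\ge0:\ (1-\epsilon_v)\,\mathbb E\big(e^{-c}-e^{-s_v}\big)_+\le\epsilon_v\Big\},\tag{4}
$$

$$
h_v=\begin{cases}-c_v&\text{if the edge entering }v\text{ is faulty,}\\ [s_v]_{c_v}&\text{otherwise.}\end{cases}
$$

Finally, with $s=s_{\rm root}$, let

$$
\Delta=\Pr(s>0)-\Pr(s<0).\tag{5}
$$

**Proposition 1.** *Consider a finite tree with replacement noise and input dimension $r$.*

*(i) For all encoders, edge dimensions and input states, the coherent information at the output is at most $\Delta\log r$, even if the noise is heralded.*

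*(ii) If $\Delta=0$, the tree channel is 2-extendible for all encoders, even if the noise is heralded.*

*(iii) If $\Delta>0$ and the noise is heralded, there are edge dimensions and isometric encoders for which $I_c=\Delta\log r$.*

The idea is that disjoint sets of leaves cannot both hold the input. We therefore pair off as much of $\mu$ as possible into disjoint patterns. The mass left unpaired turns out to be $\Delta$.

### A. Pairing disjoint fault patterns

**Lemma 1.** *For every node $v$, the patterns of the subtree below $v$ have two properties.*

*(a) If $\omega$ and $\omega'$ are disjoint, then $s_v(\omega)+s_v(\omega')\le0$.*

*(b) There is a symmetric weight $\pi(\omega,\omega')\ge0$, supported on disjoint pairs with $s_v(\omega')=-s_v(\omega)$, such that*

$$
\sum_{\omega'}\pi(\omega,\omega')=e^{-s_v(\omega)/2}\mu(\omega).\tag{6}
$$

*Proof.* At a leaf there are no disjoint pairs, and $\pi=0$ satisfies Eq. (6).

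Suppose (a) and (b) hold for the subtree below $v$. We show that they hold for the branch at $v$, with $h_v$ in place of $s_v$. Drop the index $v$ and put $p=1-\epsilon$.

For (a), if the top edge is faulty in one pattern, that pattern has $h=-c$ while the other has $h\le c$. If it is intact in both, the patterns are disjoint below $v$. The claim then follows because $[\,\cdot\,]_c$ is odd and non-decreasing.

For (b), give pairs in which both top edges are intact the symmetric weight

$$
p\,e^{-(|s(\omega)|-c)_+/2}\,\pi(\omega,\omega').
$$

When $s(\omega)\le c$, its marginal is $p\,e^{-h(\omega)/2}\mu(\omega)$, as required. When $s(\omega)>c$, its marginal is $p\,e^{c/2-s(\omega)}\mu(\omega)$. The weight still missing at an intact pattern is therefore

$$
\alpha(\omega)=e^{c/2}\,p\,\mu(\omega)\big(e^{-c}-e^{-s(\omega)}\big)_+ .
$$

A pattern whose top edge is faulty needs the weight $\beta(\omega)=e^{c/2}\epsilon\,\mu(\omega)$. Let $A$ and $B$ be the totals of $\alpha$ and $\beta$. By Eq. (4), $A\le B$, and by continuity $A=B$ if $c>0$.

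Give the pair (intact $\omega$, faulty $\omega'$) and its transpose the weight $\alpha(\omega)\beta(\omega')/B$. These pairs are disjoint, and where the weight is non-zero their values of $h$ are $c$ and $-c$. If $A<B$, then $c=0$ and $h$ vanishes identically. In that case we also give each pair of faulty patterns the weight $(B-A)\beta(\omega)\beta(\omega')/B^2$. All marginals are now correct.

Finally, two patterns below a node are disjoint exactly when their restrictions to each branch are disjoint. Summing over the branches gives (a), and multiplying their weights gives (b). ∎

For a node $v$ that is not a leaf, summing Eq. (6) over $s_v(\omega)=x$ and using symmetry gives

$$
\Pr(s_v=-x)=e^{-x}\Pr(s_v=x).\tag{7}
$$

In particular,

$$
\Delta=\mathbb E\,(1-e^{-s})_+ .\tag{8}
$$

### B. Proof of Proposition 1

Let $\mathcal V$ be the channel of the noiseless tree. Given $\omega$, the leaves outside $L(\omega)$ are in a fixed state, uncorrelated with everything else. The heralded tree channel is therefore equivalent, by processing of the output in both directions, to

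$$
\mathcal F(\rho)=\sum_\omega\mu(\omega)\,|\omega\rangle\langle\omega|\otimes\operatorname{Tr}_{L(\omega)^c}\mathcal V(\rho).
$$

The unheralded channel is a further processing of it, so it suffices to study $\mathcal F$.

Take $\pi$ from Lemma 1 at the root and put $\hat\pi(\omega,\omega')=e^{-|s(\omega)|/2}\pi(\omega,\omega')$. This weight is symmetric and supported on disjoint pairs. Its marginal is $\min\{1,e^{-s}\}\,\mu$.

*(i)* By convexity of coherent information, we may take a pure input with $\dim R=r$. The coherent information of $\mathcal F$ is $\mathbb Ef$, where $f(\omega)=-S(R|L(\omega))$ is evaluated on the noiseless output. We have $|f|\le\log r$. Weak monotonicity of entropy gives $f(\omega)+f(\omega')\le0$ for disjoint patterns. Hence

$$
\mathbb Ef=\frac12\sum_{\omega,\omega'}\hat\pi(\omega,\omega')\big[f(\omega)+f(\omega')\big]+\mathbb E\big[(1-e^{-s})_+f\big]\le\Delta\log r .
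$$

*(ii)* If $\Delta=0$, Eq. (8) shows that $\hat\pi$ is a probability distribution with both marginals equal to $\mu$. Apply $\mathcal V$ and sample $(\omega,\omega')$ from $\hat\pi$. Hand $\omega$ and the leaves $L(\omega)$ to one receiver, and $\omega'$ and the leaves $L(\omega')$ to another. Each receives the output of $\mathcal F$.

*(iii)* We use a generalized Shor code, in the spirit of secret sharing for general access structures [10]. For each $\omega$ with $s(\omega)>0$, introduce a block of $r$-dimensional qudits, one for each leaf in $L(\omega)$. Lemma 1(a) with $\omega'=\omega$ shows that the block is non-empty.

The root encodes $|x\rangle$, for $x\in\mathbb Z_r$, by preparing every block in the uniform superposition of the strings with digit sum $x$. The other nodes route each qudit to its leaf.

Let $\omega'$ be the actual pattern. If $s(\omega')\ge0$, Lemma 1(a) shows that a qudit of every block survives. Shifting one digit in each block implements the logical shift. The survivors thus determine the outcome of a Fourier-basis measurement on $R$. Dephasing $R$ cannot decrease its conditional entropy, so $f(\omega')\ge0$.

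If $s(\omega')>0$, an entire block survives as well, and its digit sum is $x$. The survivors then support all logical operators, so $f(\omega')=\log r$. In the remaining case $f(\omega')\ge-\log r$. Therefore $\mathbb Ef\ge\Delta\log r$. ∎

## IV. Decay of entanglement above the threshold

We now take $\epsilon_v=\epsilon$ on all edges of a $b$-ary tree, with $b\ge2$. For the recursion in Eq. (1), write $u_t=\Pr(X_t=1)$ and $w_t=\Pr(X_t=-1)$.

**Proposition 2.** *Let $\epsilon>\epsilon_b$. Then $T_0=1+\min\{t:u_t\le w_t\}$ is finite. For every $b$-ary tree with replacement noise of rate $\epsilon$, heralded or not, and for all encoders and finite edge dimensions,*

$$
\operatorname{dist}(\tau_T)\le r^2\sqrt{2\ln r}\;\times\;2^{-\lfloor T/T_0\rfloor/2}.\tag{9}
$$

The rate depends only on $b$ and $\epsilon$. Trees with at most $b$ children per node are included, since edges may have dimension one.

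### A. Fixed points of the majority recursion

Equation (1) preserves stochastic order, and $X_1$ is stochastically smaller than $X_0$. Thus $u_t$ decreases to a limit $u_\infty$, and $w_t$ increases to a limit $w_\infty\ge\epsilon$. The limit law is a fixed point, and it decreases stochastically with $\epsilon$. Every fixed point is dominated by $X_0$, hence by the limit law. So $u_\infty>0$ exactly when some fixed point gives positive probability to $+1$.

**Lemma 2.** *Let $\Delta_T$ be the quantity in Eq. (5) for the $b$-ary tree of depth $T$.*

*(a) If $u_\infty>0$, then $\Delta_T=\mathbb E\operatorname{sgn}(\Sigma_{T-1})$ for all $T\ge1$. These numbers decrease to a limit $\Delta_\infty(\epsilon)>\epsilon/(1-\epsilon)$.*

*(b) If $u_\infty=0$, then $T_0$ is finite and $\Delta_{T_0}=0$.*

*Proof.* Let $c_t$ be the value of $c_v$ at height $t$ above the leaves. Regard $X_t$ as the function of the faults in the branch that Eq. (1) describes. We claim that

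$$
c_t=\big(\ln(u_t/w_t)\big)_+,\qquad h_v=c_tX_t,\tag{10}
$$

up to and including the first $t$ with $u_t\le w_t$.

At $t=0$ the condition in Eq. (4) reads $e^{-c}u_0\le w_0$, which gives the claim. Suppose it holds at height $t$ with $c_t>0$. At the next height $s_v=c_t\Sigma_t$. For $0\le c\le c_t$, Eq. (7) gives

$$
\mathbb E(e^{-c}-e^{-s_v})_+=e^{-c}\Pr(\Sigma_t>0)-\Pr(\Sigma_t<0).
$$

In this range the condition in Eq. (4) becomes $e^{-c}u_{t+1}\le w_{t+1}$. It holds at $c=c_t$, because $u_t/w_t$ is non-increasing. This gives the formula for $c_{t+1}$. Since $c_{t+1}\le c_t$, we also get $[c_t\Sigma_t]_{c_{t+1}}=c_{t+1}\operatorname{sgn}(\Sigma_t)$, which proves Eq. (10).

If $u_\infty=0$, then $u_t\le w_t$ eventually. At the first such $t$ we have $c_t=0$, which proves (b).

Suppose $u_\infty>0$, and let $\Sigma$ be a sum of $b$ independent copies of the limit law. Reversing all signs shows that $\Pr(\Sigma=k)=(u_\infty/w_\infty)^k\Pr(\Sigma=-k)$. If $u_\infty\le w_\infty$, we would get

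$$
u_\infty=(1-\epsilon)\Pr(\Sigma>0)\le\frac{u_\infty}{w_\infty}(w_\infty-\epsilon)<u_\infty .
$$

So $u_\infty>w_\infty$, and $c_t>0$ for all $t$. Hence

$$
\Delta_T=\mathbb E\operatorname{sgn}(\Sigma_{T-1})=\frac{u_T-w_T+\epsilon}{1-\epsilon},
$$

which proves (a). ∎

Since $\Delta_\infty$ is non-increasing in $\epsilon$, we have $\Delta_\infty(\epsilon)\ge\epsilon_b/(1-\epsilon_b)$ for all $\epsilon<\epsilon_b$. The examples below show that $\epsilon_b>0$. The optimal coherent information therefore drops to zero discontinuously at the threshold.

### B. Proof of Proposition 2

By Lemma 2(b) and Proposition 1(ii), every tree of depth $T_0$ is 2-extendible. Each slab of $T_0$ consecutive levels is a tensor product of such trees, so it is 2-extendible too. Classical records of earlier faults can be copied and do not affect this.

Apply the extension of the first slab, then the extension of the second slab to each of its two outputs, and so on. This shows that $\mathcal E_T$ is $k$-extendible with $k=2^{\lfloor T/T_0\rfloor}$. By Appendix A, its Choi state is within $r^2\sqrt{2\ln r/k}$ of a separable state. ∎

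### C. Example: Binary trees

Let a fixed point give probabilities $u,n,w$ to $+1,0,-1$, with $u>0$. The equations are

$$
1=(1-\epsilon)(u+2n),\qquad n=(1-\epsilon)(n^2+2uw).
$$

Eliminating $\epsilon$ gives $n(u+n)=2uw$. Together with $u+n+w=1$, this yields

$$
u=\frac{(1-w)^2}{1+w},\qquad n=\frac{2w(1-w)}{1+w},\qquad \frac1{1-\epsilon}=8-3(1+w)-\frac4{1+w}.
$$

Conversely, these formulas define a fixed point whenever $0<w<1$ and the last expression exceeds one. Its maximum is $8-4\sqrt3$, at $1+w=2/\sqrt3$. Therefore

$$
\epsilon_2=\frac{2-\sqrt3}{4}.
$$

### D. Example: Odd branching numbers

Let $\mathrm{Maj}_b(y)=\Pr(\mathrm{Bin}(b,y)>b/2)$. For odd $b$ no ties occur, so $u_{t+1}=(1-\epsilon)\mathrm{Maj}_b(u_t)$ and

$$
\frac1{1-\epsilon_b}=\max_{0<y\le1}\frac{\mathrm{Maj}_b(y)}{y}.
$$

For $b=3$ the maximum is $9/8$, so $\epsilon_3=1/9$. For $b=5$ it is attained at $y=(45-\sqrt{105})/48$, which gives $\epsilon_5\approx0.1651$.

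Under erasure noise these thresholds are reached by a single code repeated at every node. Take a code that recovers one qudit from any $(b+1)/2$ of its $b$ qudits. Such codes exist in every prime dimension $d\ge b$ [9], and on qubits for $b=5$ [18]. Recursive decoding recovers the input of a branch whenever $X_t=1$, so below threshold $I_c(\mathcal E_T)=\Delta_T\log d$ at every depth. In particular, the five-qubit code has the highest erasure threshold of all 5-ary trees, in any dimension.

For every $b$ we have $u_{t+1}\ge(1-\epsilon)\mathrm{Maj}_b(u_t)$. When $b\ge3$, $\mathrm{Maj}_b(1-x)=1-O(x^2)$, so $\epsilon_b>0$. By the law of large numbers, the same inequality gives $\liminf_b\epsilon_b\ge1/2$. Below threshold $1-\epsilon\ge u_\infty>w_\infty\ge\epsilon$, so $\epsilon_b\le1/2$. Hence $\epsilon_b\to1/2$.

## V. Trees with Haar-random encoders

Now let the input and all edges have dimension $d$. Each node applies

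$$
V_v|\psi\rangle=U_v\big(|\psi\rangle|0\rangle^{\otimes(b-1)}\big),
$$

where the unitaries $U_v$ are independent and Haar-random. They are drawn once and then define the tree.

**Proposition 3.** *Let $b\ge2$, $0<\epsilon<\epsilon'<\epsilon_b$ and $0<\kappa<\Delta_\infty(\epsilon')$. There are $\eta>0$ and $d_0$, depending only on these parameters, with the following property. Let $d\ge d_0$, and let the edges have the unheralded noise of Eq. (3), with rate $\epsilon$ and arbitrary channels $\mathcal M_v$ that do not depend on the unitaries. Then, with probability at least $1-d^{-\eta}$,*

$$
I_c(\mathcal E_T)\ge\kappa\log d\qquad\text{for all }T.\tag{11}
$$

Heralding can only increase $I_c$. Propositions 2 and 3 therefore prove that $\epsilon_b$ is the exact optimal threshold for both erasure and depolarizing noise.

Random encoders are also asymptotically optimal below threshold. For either kind of noise, Propositions 1 and 3 show that $\lim_T I_c(\mathcal E_T)/\log d$ tends to $\Delta_\infty(\epsilon)$ in probability as $d\to\infty$, at every continuity point $\epsilon<\epsilon_b$ of $\Delta_\infty$. The proof uses only second moments of $U_v$, so it also applies to uniformly random Clifford encoders when $d$ is a power of two.

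The guiding picture is that, in units of $\log d$, a random encoder adds the coherent informations of its branches and clips the sum to $[-1,1]$. This is Eq. (1). At finite $d$ every node loses a little, and we must show that these losses do not accumulate.

### A. A bound that propagates through the tree

Let $\Lambda$ be a channel, and let $\tau_{RE}$ be the Choi state of a complementary channel. For a full-rank state $\sigma$ on $E$, define

$$
\|\Xi\|_\sigma=\big\|(I\otimes\sigma^{-1/4})\,\Xi\,(I\otimes\sigma^{-1/4})\big\|_2,\qquad z(\Lambda)=\inf\|\tau_{RE}\|_\sigma^2 .
$$

The infimum is over $\sigma$ and over complementary channels. Thus $-\log z$ is the conditional collision entropy of $R$ given the environment. The sandwiched Rényi divergence of order two is at least the relative entropy [19], so

$$
I_c(\Lambda)=S(R|E)\ge-\log z(\Lambda).\tag{12}
$$

**Lemma 3.** *The quantity $z$ has the following properties.*

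*(a) If $\Lambda$ has input dimension $d$, then $z(\Lambda)\le d$. The identity channel has $z=1/d$.*

*(b) $z(\Lambda_1\otimes\Lambda_2)\le z(\Lambda_1)\,z(\Lambda_2)$.*

*(c) For a finite mixture of channels, $z(\sum_jp_j\Lambda_j)\le\sum_jz(\Lambda_j)$.*

*(d) If $\Lambda$ has input dimension $D\ge d$ and $\mathcal V$ is a Haar-random isometry from $\mathbb C^d$ to $\mathbb C^D$, then $\mathbb E\,z(\Lambda\circ\mathcal V)\le2/d+2z(\Lambda)$.*

The proof is in Appendix B.

### B. The recursion with a loss at every node

Let $1/\eta$ be a positive integer. Put $Y_0=X_0$ and

$$
Y_{t+1}=\begin{cases}-1&\text{with probability }\epsilon,\\ \max\big\{-1,\ \min\{1,\sum_{i=1}^bY_t^{(i)}\}-\eta\big\}&\text{otherwise,}\end{cases}\tag{13}
$$

where the $Y_t^{(i)}$ are independent copies of $Y_t$. These variables take at most $K=2/\eta+1$ values.

**Lemma 4.** *For $0<\epsilon<\epsilon'<\epsilon_b$ there is a constant $C$ such that, for all sufficiently small $\eta$ and all $t$,*

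$$
\mathbb E\Big[\sum_{i=1}^bY_t^{(i)}\Big]_1\ge\Delta_\infty(\epsilon')-C\eta .
$$

Here $[\,\cdot\,]_1$ denotes clipping to $[-1,1]$. The proof is in Appendix C.

### C. Proof of Proposition 3

Choose $\eta$ so that Lemma 4 applies and $\Delta_\infty(\epsilon')-(C+3)\eta\ge\kappa$. Choose $d_0$ so that $d_0^{\eta}\ge4K^b$.

Fix $T\ge1$. Equation (13) assigns to the branch at each node $v$ a score $Y_v$, which depends on the faults in the branch but not on the encoders. Let $\Lambda_{v,x}$ be the channel of this branch, averaged over its faults conditioned on $Y_v=x$. We claim that, on average over the encoders,

$$
\mathbb E\,z(\Lambda_{v,x})\le d^{-x}.\tag{14}
$$

For leaves, and for $x=-1$, this is Lemma 3(a). In every other case the top edge is intact. Since different branches have independent faults, $\Lambda_{v,x}$ is a mixture of at most $K^b$ channels

$$
\Lambda_{\mathbf x}=\Big(\bigotimes_{i=1}^b\Lambda_{i,x_i}\Big)\circ\mathcal V_v ,
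$$

one for each possible tuple of scores of the children with $\min\{1,\sum_ix_i\}=x+\eta$. The encoders are independent. Hence Lemma 3(b), Lemma 3(d) and the induction hypothesis give, for any possible tuple,

$$
\mathbb E\,z(\Lambda_{\mathbf x})\le\frac2d+2d^{-\sum_ix_i}\le4\,d^{-\min\{1,\sum_ix_i\}}.\tag{15}
$$

By Lemma 3(c), $\mathbb E\,z(\Lambda_{v,x})\le4K^bd^{-x-\eta}\le d^{-x}$. This proves Eq. (14).

At the root, $\mathcal E_T$ is the mixture of the channels $\Lambda_{\mathbf x}$, weighted by the law of $(Y_{T-1}^{(1)},\dots,Y_{T-1}^{(b)})$. By Markov's inequality and a union bound, with probability at least $1-d^{-\eta}$ no $z(\Lambda_{\mathbf x})$ exceeds the bound in Eq. (15) by a factor of more than $K^bd^\eta$. On this event, Eq. (12) and the trivial bound $I_c\ge-\log d$ give

$$
I_c(\Lambda_{\mathbf x})\ge\Big(\Big[\sum_ix_i\Big]_1-2\eta\Big)\log d .
$$

The coherent information of a mixture of at most $K^b$ states is at least the average coherent information minus $\log K^b$, and $\log K^b\le\eta\log d$. Lemma 4 now gives $I_c(\mathcal E_T)\ge\kappa\log d$.

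So for each $T$, the event $I_c(\mathcal E_T)\ge\kappa\log d$ has probability at least $1-d^{-\eta}$. By data processing these events decrease with $T$. Their intersection therefore obeys the same bound. ∎

## VI. Trees with arbitrary noise and unrestricted branching

In this section every edge carries the same channel $\mathcal N$ on $\mathbb C^d$, with $d\ge2$. It need not have the form of Eq. (3).

We use the quantum capacity theorem in the following form [20, 21]. If $Q(\mathcal N)=0$, no tensor power of $\mathcal N$ has positive coherent information on any input. If $Q(\mathcal N)>0$, one qudit can be sent through sufficiently many uses of $\mathcal N$, with an isometric encoder and arbitrarily small diamond-norm error.

**Proposition 4.** *(i) If $Q(\mathcal N)=0$, no infinite tree with noise $\mathcal N$ on every edge transmits entanglement, whatever its encoders and finite degrees.*

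*(ii) If $Q(\mathcal N)>0$, then for every $\delta>0$ there are an integer $b$ and an isometry $V:\mathbb C^d\to(\mathbb C^d)^{\otimes b}$ such that the tree with $V$ at every node can be decoded with diamond-norm error at most $\delta$ at every depth.*

For example, consider independent bit and phase flips of probability $p$ on qubits, as in Ref. [4]. The best tree threshold is exactly the capacity threshold of this channel, which is at least 11% by the hashing bound [22].

### A. Proof of Proposition 4(i)

Each level of the tree is a channel followed by a tensor power of $\mathcal N$. It therefore suffices to prove the following lemma, in which the dimensions may grow arbitrarily fast.

**Lemma 5.** *Let $\Lambda_t:A_{t-1}\to A_t$, for $t\ge1$, be channels between finite-dimensional systems. Suppose none of them has positive coherent information on any input. Then the Choi states $\tau_T$ of $\Lambda_T\circ\dots\circ\Lambda_1$ satisfy $\operatorname{dist}(\tau_T)\to0$.*

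*Proof.* Suppose instead that $\operatorname{dist}(\tau_T)\ge\delta>0$ for all $T$. We will find a qubit that passes almost undisturbed through some $\Lambda_t$.

*Step 1: A consistent sequence of witnesses.* By duality, for each $T$ there is a Hermitian operator $W$ on $RA_T$ with $\|W\|\le2$, with $\langle x|W|x\rangle\ge0$ for all vectors $x$ in $R$, and with $\operatorname{Tr}W\tau_T\le-\delta$. Pulling back by the unital maps $\mathrm{id}\otimes\Lambda_t^\dagger$ preserves these three properties. Compactness and a diagonal argument give operators $W_t$ with these properties for all $t\ge0$, such that

$$
W_{t-1}=(\mathrm{id}\otimes\Lambda_t^\dagger)(W_t).
$$

In particular, $W_0$ is not positive.

*Step 2: A noncommutative algebra at infinite depth.* We dilate the whole chain, as in the theory of quantum Markov processes [23]. Let $E_t$ be the environment of $\Lambda_t$, and put $\mathcal H_t=A_t\otimes E_t\otimes\dots\otimes E_1$. The Stinespring isometries give inclusions $\mathcal H_0\subset\mathcal H_1\subset\cdots$. Let $\mathcal H$ be the completion of the union, and let $P_t$ project onto $\mathcal H_t$.

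Let $a_t^{ij}$ act on $\mathcal H_t$ as $\langle i|W_t|j\rangle\otimes I$, and as zero on its orthogonal complement. Step 1 gives $P_{t-1}a_t^{ij}P_{t-1}=a_{t-1}^{ij}$. Hence there are bounded operators $a^{ij}=(a^{ji})^\dagger$ on $\mathcal H$ with $P_ta^{ij}P_t=a_t^{ij}$. Since $P_t\to I$ strongly, $a_t^{ij}\to a^{ij}$ strongly.

For every vector $x$ we have $\sum_{ij}\bar x_ix_ja^{ij}\ge0$. Suppose the unital $C^*$-algebra generated by the $a^{ij}$ were commutative. Evaluating at its characters would show that the operator matrix $(a^{ij})$ is positive. Its compression $W_0$ would then be positive, which is false.

The algebra is therefore noncommutative. By a theorem of Kaplansky, every noncommutative $C^*$-algebra contains an element $a$ with $\|a\|=1$ and $a^2=0$ [24].

*Step 3: A protected qubit.* Fix a small $\gamma>0$. Choose a unit vector $\xi\in\bigcup_t\mathcal H_t$ with $\|a^\dagger a\xi-\xi\|\le\gamma$. Choose a polynomial $g$ in the $a^{ij}$ with $\|g-a\|\le\gamma$, and let $g_t$ be the same polynomial in the $a_t^{ij}$. On $\mathcal H_t$, the operator $g_t$ acts only on the factor $A_t$.

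Products of bounded, strongly convergent sequences converge strongly. So for large $t$,

$$
g_{t-1}\xi\approx g_t\xi,\qquad g_t^\dagger g_t\xi\approx\xi,\qquad g_t^2\xi\approx0,\qquad\|g_t\xi\|\approx1,
$$

where $\approx$ denotes an error of at most an absolute constant times $\gamma$. Every operator $O$ on $E=E_t\cdots E_1$ commutes with $g_t$ on $\mathcal H_t$. For $\|O\|\le1$ we obtain

$$
\langle g_t\xi,Og_t\xi\rangle=\langle g_t^\dagger g_t\xi,O\xi\rangle\approx\langle\xi,O\xi\rangle,
$$

$$
\langle\xi,Og_t\xi\rangle\approx\langle g_t^\dagger g_t\xi,Og_t\xi\rangle=\langle g_t\xi,Og_t^2\xi\rangle\approx0 .
$$

Let $R'$ be a qubit, and consider the unit vector proportional to

$$
|0\rangle\otimes\xi+|1\rangle\otimes g_{t-1}\xi\ \in\ R'\otimes\mathcal H_{t-1}\subset R'\otimes\mathcal H_t .
$$

By the two estimates, its marginal on $R'E$ is within $O(\gamma)$ in trace norm of a state $\frac I2\otimes\rho_E$. For small $\gamma$, continuity of conditional entropy [17] gives $S(R'|E)>0$. The state on $R'A_tE$ is pure, so $-S(R'|A_t)>0$. But the marginal on $R'A_t$ is the output of $\Lambda_t$ on a state of $R'A_{t-1}$. This contradicts the hypothesis. ∎

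### B. Proof of Proposition 4(ii)

We adapt the recursive decoding of Ref. [4]. In every dimension there is a five-qudit code that corrects one error [25]. Suppose each of its qudits undergoes a channel within $x\le1$ of the identity in diamond norm. Expand the product channel around the identity. The decoder annihilates the first-order terms, so the logical error is at most

$$
(1+x)^5-1-5x\le26x^2.\tag{16}
$$

Start from an isometric code for $n_0$ uses of $\mathcal N$ with error at most $1/52$, and add $k$ outer layers of the five-qudit code. The resulting code has length $n=5^kn_0$ and error at most $\gamma=2^{-2^k}/26$. Choose $k$ so large that $104\,n\gamma\le1$ and $\gamma/n\le\delta$. Let $V$ be this code with one further outer layer, so that $b=5n$.

We show by induction that $\mathcal E_T$ can be decoded with error at most $\gamma/n$. This is trivial for $T=0$. Since $\mathcal E_{T+1}=(\mathcal E_T\circ\mathcal N)^{\otimes b}\circ\mathcal V$, we may first decode the $b$ subtrees and then each block of $n$ qudits. Each block has error at most $\gamma+n(\gamma/n)=2\gamma$. By Eq. (16), decoding the outer layer leaves an error of at most $104\gamma^2\le\gamma/n$. ∎

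## VII. Future Directions

Our thresholds optimize over the dimension at fixed branching, or over the branching at fixed noise. When both are fixed, $\epsilon_b$ remains an upper bound for replacement noise, but we have shown it to be tight only in the erasure examples of Sec. IV D. The best binary tree of qubits remains unknown, as does the exact threshold of a prescribed encoder under unheralded noise.

It would also be useful to know how fast the required dimension grows as $\epsilon$ approaches $\epsilon_b$, and whether Proposition 3 holds when the faulty edges are controlled jointly by an adversary who knows the encoders. Finally, one can ask for an analogue of Proposition 1 on networks in which paths merge.

## Appendix A: Extendible states are nearly separable

Suppose a state on $RB_1\cdots B_k$ has the same marginal $\tau$ on each $RB_j$, and $\dim R=r$. We show that

$$
\operatorname{dist}(\tau)\le r^2\sqrt{2\ln r/k},
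$$

whatever the dimension of $B_j$. The argument follows Refs. [26, 27].

Let $m_j$ be the supremum of the mutual information $I(R:Z)$, in nats, over measurements of $B_1\cdots B_j$ with outcome $Z$. Then $0=m_0\le\dots\le m_k\le\ln r$, so $m_{j+1}-m_j\le(\ln r)/k$ for some $j<k$. Choose a measurement that comes within $\theta$ of $m_j$. Let $\tau^z$ be the state of $RB_{j+1}$ given the outcome $z$, and put $\Xi^z=\tau^z-\tau_R^z\otimes\tau_B^z$.

Now measure $B_{j+1}$ with any measurement $\mathcal Q_z$, and call the outcome $Z'$. The chain rule gives $I(R:Z'|Z)\le(\ln r)/k+\theta$. By the inequalities of Pinsker and Jensen,

$$
\mathbb E_z\sup_{\mathcal Q}\|(\mathrm{id}\otimes\mathcal Q)(\Xi^z)\|_1\le\sqrt{2(\ln r)/k+2\theta}.
$$

For Hermitian $\Xi$ on $RB$ and $G$ on $R$, measuring the sign of $\operatorname{Tr}_R(G\Xi)$ shows that

$$
\|\operatorname{Tr}_R(G\Xi)\|_1\le\|G\|\sup_{\mathcal Q}\|(\mathrm{id}\otimes\mathcal Q)(\Xi)\|_1 .
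$$

Each matrix unit on $R$ equals $G+iG'$, with $G,G'$ Hermitian and $\|G\|+\|G'\|=1$. So each of the $r^2$ blocks of $\Xi$ has trace norm at most this supremum. Consequently, $\tau$ is within $r^2\sqrt{2(\ln r)/k+2\theta}$ of the separable state $\mathbb E_z\,\tau_R^z\otimes\tau_B^z$. Let $\theta\to0$. ∎

## Appendix B: Proof of Lemma 3

*(a)* Restrict $E$ to the support of $\tau_E$ and take $\sigma=\tau_E$. The standard inequality $\tau_{RE}\le d\,I\otimes\tau_E$ gives

$$
\|\tau\|_\sigma^2=\operatorname{Tr}\big(\tau\,\sigma^{-1/2}\tau\,\sigma^{-1/2}\big)\le d .
$$

For the identity channel, a trivial environment gives $z\le1/d$, and Eq. (12) gives equality.

*(b)* Use product environments and product states $\sigma$.

*(c)* Assume all $p_j>0$. Dilate the mixture by stacking the Stinespring isometries of the $\Lambda_j$ with weights $\sqrt{p_j}$, so that $E=\bigoplus_jE_j$. The diagonal blocks of $\tau_{RE}$ are $p_j\tau_j$. Take $\sigma=\bigoplus_jp_j\sigma_j$.

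The operator $\Xi=\sigma^{-1/4}\tau\sigma^{-1/4}$ is positive, and its diagonal blocks satisfy $\|\Xi_{jj}\|_2=\sqrt{p_j}\,\|\tau_j\|_{\sigma_j}$. Positivity implies $\|\Xi_{jk}\|_2^2\le\|\Xi_{jj}\|_2\|\Xi_{kk}\|_2$. Therefore

$$
\|\Xi\|_2^2\le\Big(\sum_j\sqrt{p_j}\,\|\tau_j\|_{\sigma_j}\Big)^2\le\sum_j\|\tau_j\|_{\sigma_j}^2 .
$$

*(d)* Let $\Gamma$ be complementary to $\Lambda$, with Choi state $\tau$. Given $\sigma$, put $\sigma'=(\sigma+\tau_E)/2$. From $\sigma'\ge\sigma/2$ we get $\sigma'^{-1/2}\le\sqrt2\,\sigma^{-1/2}$. From $\sigma'\ge\tau_E/2$ we get $\sigma'^{-1/2}\tau_E\,\sigma'^{-1/2}\le2I$. Hence

$$
\|\tau\|_{\sigma'}^2\le2\|\tau\|_\sigma^2,\qquad\Big\|\frac{I_d}d\otimes\tau_E\Big\|_{\sigma'}^2\le\frac2d .
$$

Write the random isometry as the first $d$ columns of a Haar-random unitary $U$. The Choi state of $\Gamma\circ\mathcal V$ is $\frac{I_d}d\otimes\tau_E+\Xi_U$, where

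$$
\Xi_U=\frac1d\sum_{i,j=1}^d|i\rangle\langle j|\otimes\Gamma(UF_{ij}U^\dagger),\qquad F_{ij}=|i\rangle\langle j|-\delta_{ij}\frac{I_D}D .
$$

Each $F_{ij}$ is traceless, so $\mathbb E\,\Xi_U=0$.

The linear map $\mathcal T(F)=\sigma'^{-1/4}\Gamma(F)\sigma'^{-1/4}$ has squared Hilbert–Schmidt norm $D^2\|\tau\|_{\sigma'}^2$. Conjugation by unitaries acts irreducibly on traceless matrices. For traceless $F$, Schur's lemma therefore gives

$$
\mathbb E\|\mathcal T(UFU^\dagger)\|_2^2\le\frac{D^2}{D^2-1}\|F\|_2^2\,\|\tau\|_{\sigma'}^2 .
$$

Moreover, $d^{-2}\sum_{ij}\|F_{ij}\|_2^2=1-1/(dD)\le1-1/D^2$. Thus $\mathbb E\|\Xi_U\|_{\sigma'}^2\le\|\tau\|_{\sigma'}^2$. The cross term has mean zero, so

$$
\mathbb E\,z(\Lambda\circ\mathcal V)\le\frac2d+2\|\tau\|_\sigma^2 .
$$

Taking the infimum over $\Gamma$ and $\sigma$ completes the proof. ∎

## Appendix C: Proof of Lemma 4

### 1. A contracting fixed point

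Define $\varphi=(\varphi_1,\varphi_2)$ by

$$
\varphi_1(x)=\min\{1,(x+1)_+\},\qquad\varphi_2(x)=\min\{1,(x)_+\}.
$$

Both components are non-decreasing, 1-Lipschitz, and affine between consecutive integers. They satisfy $\varphi_1(x)+\varphi_2(x)-1=[x]_1$ and $\varphi([x]_1)=\varphi(x)$. For an integer $n$ and $x\in[-1,1]$,

$$
\varphi(n+x)=\varphi(n-1)+G_n\,\varphi(x),\tag{C1}
$$

where $G_n$ is the non-negative matrix with columns $\varphi(n)-\varphi(n-1)$ and $\varphi(n+1)-\varphi(n)$. Vector inequalities below are componentwise.

A law on $\{-1,0,1\}$ is determined by $a=\mathbb E\varphi(X)$. With $p$ the probability that an edge is intact, Eq. (1) reads $a\mapsto p\,\Psi(a)$, where $\Psi(a)=\mathbb E\varphi(\Sigma)$ is a polynomial map. By Eq. (C1), its Jacobian is $b\,\mathbb E\,G_{\Sigma'}$, where $\Sigma'$ is a sum of $b-1$ independent copies of $X$.

Let $a^*(p)$ describe the limit law. It is non-decreasing in $p$, hence differentiable almost everywhere. Choose $\epsilon''\in(\epsilon,\epsilon')$ such that it is differentiable at $p=1-\epsilon''$, and let $y\ge0$ be the derivative. Differentiating $a^*=p\,\Psi(a^*)$ gives

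$$
y=a^*/p+Jy,\qquad J=p\,b\,\mathbb E\,G_{\Sigma'}\ge0 .
$$

Both entries of $a^*$ are positive, because $\epsilon''<\epsilon_b$. Hence both entries of $y$ are positive, and

$$
Jy\le\lambda y\quad\text{for some }0\le\lambda<1.\tag{C2}
$$

### 2. Bounding the accumulated loss

Run Eqs. (1) and (13) on the same faults, at rate $\epsilon''$. Start both from the same leaf values, drawn independently from the limit law $a^*(p)$. Call the results $\bar X_t$ and $\bar Y_t$. Then $\bar X_t$ has the limit law for every $t$, and $\bar Y_t\le\bar X_t$. By monotonicity, $Y_t$ stochastically dominates $\bar Y_t$.

Put $\delta_t=\mathbb E[\varphi(\bar X_t)-\varphi(\bar Y_t)]\ge0$. The sum of its entries is $|\delta_t|=\mathbb E(\bar X_t-\bar Y_t)$.

For $b$ independent copies, let $\Sigma=\sum_i\bar X_t^{(i)}$ and $D_i=\bar X_t^{(i)}-\bar Y_t^{(i)}\ge0$. For $k=1,2$ we claim that

$$
\varphi_k(\Sigma)-\varphi_k\Big(\Sigma-\sum_iD_i\Big)\le\sum_i\big[\varphi_k(\Sigma)-\varphi_k(\Sigma-D_i)\big]+b\sum_{i\ne j}D_iD_j .\tag{C3}
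$$

If $\sum_iD_i\le1$, this holds because $\varphi_k$ is affine on $[\Sigma-1,\Sigma]$. Otherwise some $D_i$ exceeds $1/b$. By the Lipschitz property, the left side is then at most the $i$-th bracket plus $\sum_{j\ne i}D_j$, and this sum is at most $bD_i\sum_{j\ne i}D_j$. All other terms on the right are non-negative, so Eq. (C3) follows.

By Eq. (C1), the expectation of each bracket, as a vector in $k$, is $(\mathbb E\,G_{\Sigma'})\,\delta_t$. The subtraction of $\eta$ in Eq. (13) changes each $\varphi_k$ by at most $\eta$. Using independence of the $D_i$, we obtain

$$
\delta_{t+1}\le J\delta_t+\big(b^3|\delta_t|^2+\eta\big)(1,1).
$$

Let $\theta=2\eta/\big[(1-\lambda)\min\{y_1,y_2\}\big]$. For sufficiently small $\eta$ we have $b^3\theta^2|y|^2\le\eta$. By Eq. (C2), $\delta_t\le\theta y$ then implies

$$
\delta_{t+1}\le\lambda\theta y+2\eta\,(1,1)\le\theta y .
$$

Since $\delta_0=0$, the bound $\delta_t\le\theta y$ holds for all $t$. Therefore

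$$
\mathbb E\Big[\sum_iY_t^{(i)}\Big]_1\ge\mathbb E\Big[\sum_i\bar Y_t^{(i)}\Big]_1\ge\Delta_\infty(\epsilon'')-b\,\theta|y|\ge\Delta_\infty(\epsilon')-C\eta,
$$

with $C$ independent of $t$ and $\eta$. ∎
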